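\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Two-Thirds Law for Distance-Penalized Search with Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile sensor that locates a change point from noisy binary measurements learns fastest at the posterior median, but following the median is expensive in travel. We ask how far a search must travel if, over its whole run, it may waste only $W$ nats of information by sampling elsewhere. For measurements flipped with probability $p$, we show that the least expected distance is of order $1+(W+(1-2p)^2)^{-1/2}$, uniformly in $W$ and $p$. When $(1-2p)^2\ll W\ll1$ we find the exact tradeoff: $W$ times the square of the least distance tends to $243/4000$. It is attained by an algorithm we call \textit{lazy quantile search}. As a consequence, travel adds a time of order $(1-2p)^{-2/3}$ to an optimal search, with an explicit constant, against $(1-2p)^{-1}$ for probabilistic bisection. We also determine the expected distance of truncated quantile search up to absolute constants, answering a question of Lipor et al.
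\end{abstract}

\section{Introduction}

When a signal is spread over space, a sensor must be carried to every point at which it takes a measurement. Lipor, Wong, Scavia, Kerkez and Balzano \cite{lipor} studied this situation for a boat mapping the hypoxic region of Lake Erie. They reduced the task to finding the change point of a step function on the unit interval, and they introduced quantile search to trade samples against distance. Without noise, the expected distance of their algorithm falls from $1$ to $1/2$ as its parameter $m$ grows from $2$ to $\infty$. They left the distance under noise open.

With noise, much more than a factor of two is at stake. Suppose each measurement is wrong with probability $p$, and let $s=1-2p$ be the signal strength. The most informative location is the posterior median, where a measurement yields the full channel capacity. When $s$ is small, the median wanders back and forth for a long time, and we will see that a boat following it covers a distance of order $1/s$. This suggests a question that is invisible in the noiseless problem: \textit{how far must a search travel if it is to waste almost none of the information its measurements could carry?}

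In this paper, we answer this question. A search that wastes at most $W$ nats in total must travel a distance of order $1+(W+s^2)^{-1/2}$, and this order is achievable for every $W$ and $p$. In the range $s^2\ll W\ll1$, the optimal tradeoff is
\[
(\text{expected distance})^2\times W\;\longrightarrow\;\frac{243}{4000}
\]
(Theorem~\ref{thm:trade}). The lower bound holds for every adaptive search. The matching algorithm stays where it is until the median has moved too far away. We deduce the second-order term of the optimal sampling time (Theorem~\ref{thm:time}). Finally, we apply the same tools to the two noisy algorithms of \cite{lipor}. Truncated probabilistic quantile search (TPQS) travels a distance of order $1+1/(s\sqrt m)$, while the untruncated version (PQS) travels at least $p/(2s)$ for every $m$ (Theorems~\ref{thm:tpqs} and~\ref{thm:pqs}).

\section{Problem Formulation \& Related Work}

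The change point $\theta$ is uniform on $[0,1]$. A \textit{search} starts at $X_0=0$ and chooses $X_{n+1}\in[0,1]$ as a function of the measurements $Y^n=(Y_1,\dots,Y_n)$. The measurement $Y_n$ is $\ind{[0,\theta)}(X_n)$, flipped independently with known probability $p\in(0,1/2)$. Randomized searches are covered by conditioning all posteriors and mutual informations on the random seed. \textit{Move $n$} crosses the open interval $J_n$ between $X_n$ and $X_{n+1}$. The distance traveled is
\[
D_N=\sum_{n<N}|J_n|,\qquad D=D_\infty .
\]

Let $\pi_n$ and $F_n$ be the posterior density and distribution function given $Y^n$, and let $G_n=2F_n-1$. The offsets of the searcher from the median before and after move $n$ are
\[
z_n=G_n(X_n),\qquad u_n=G_n(X_{n+1}).
\]
With $H_b$ the binary entropy in nats, put $g(v)=\ln2-H_b(\frac{1+v}{2})$. Its power series gives
\[
v^2/2\le g(v)\le(1+v^2)v^2/2\le v^2 .
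\]
The capacity of the measurement channel is $C=g(s)$. Given $Y^n$, the next measurement carries $C-g(su_n)$ nats about $\theta$. We therefore define the \textit{waste}
\[
W_N=NC-I(\theta;Y^N)=\sum_{n<N}\bE\,g(su_n).
\]
Probabilistic bisection has $u_n\equiv0$ and no waste. Our goal is to determine
\[
D^*(W)=\inf\{\bE D: W_\infty\le W\},
\]
where the infimum is over all searches. The letters $c$ and $K$ denote positive absolute constants whose values may change between occurrences.

\subsection{Related Work}

Probabilistic bisection is due to Horstein \cite{horstein}, and a discretized form was analyzed in \cite{bz}. It minimizes the expected posterior entropy \cite{jfs} and converges geometrically \cite{wfh}. We borrow from \cite{wfh} the device of following $F_n(x)$ at a fixed point $x$. These works do not charge for travel.

Noiseless search with travel costs was studied in \cite{hassin}. After \cite{lipor}, it was treated with a time-varying quantile \cite{utb} and by dynamic programming \cite{mdp}. The closest later work is \cite{kjl}, which solves a noiseless finite-horizon problem exactly, using an entropy criterion, and proves almost sure convergence of a noisy variant. The comparison algorithm in \cite{lipor}, adapted from \cite{donmez}, greedily maximizes information minus a multiple of distance. Finding $D^*$ is the non-myopic form of that problem. We know of no published bound on $D^*$, or on the distance traveled by PQS or TPQS under noise.

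The shape of our solution is familiar from portfolio choice with small proportional transaction costs. There one trades only at the edge of a band \cite{dn}, the band has cube-root width, the loss obeys a two-thirds power law, and the value function has a quartic correction \cite{rogers,js,kmk}. We take these ideas from that literature. Its theorems do not apply here, because our state is a whole density and the target being tracked depends on where the searcher has been. We handle this by giving each point $x$ its own potential, built from a hazard rate that measurements leave unchanged. A continuous-time relative of this invariance is the local-time formula for the derivative of the Bass--Burdzy flow \cite{bb,hw}. The roughness of a related median process is studied in \cite{pb}.

\section{Lazy Quantile Search}

A small offset $u$ wastes only about $s^2u^2/2$ nats, and the median often comes back without being chased. \textit{Lazy quantile search} (LQS) therefore moves only when its offset exceeds a tolerance, and only far enough to meet that tolerance. The procedure is given in Algorithm~\ref{alg:lqs}, and the tolerances are chosen in Section~\ref{sec:upper}. We call a search \textit{inward} if $u_n$ always lies between $z_n$ and $0$. LQS, TPQS and bisection are all inward.

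\begin{algorithm}[t]
\caption{Lazy Quantile Search (LQS)}
\label{alg:lqs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} error probability $p$, tolerances $w_n(\cdot)>0$
\STATE \textbf{Initialize:} $X_0\gets0$, $\pi_0\equiv1$
\FOR{$n=0,1,2,\dots$}
\STATE $X_{n+1}\gets$ the first point $x$ from $X_n$ (inclusive) toward the median of $\pi_n$ with $|G_n(x)|\le w_n(x)$
\STATE measure $Y_{n+1}$ at $X_{n+1}$
\STATE obtain $\pi_{n+1}$ from \eqref{eq:bayes}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Moves and Measurements}

For a searcher at $X$ with posterior $\pi$, define
\[
t(x)=G(x)\sgn(X-x),\qquad \rho(x)=\frac{\pi(x)}{1+t(x)} .
\]
We ignore the null set consisting of $0$, $1$ and the sample locations. The quantity $(1+t(x))/2$ is the probability that $\theta$ lies beyond $x$ as seen from the searcher, and $2\rho(x)$ is the corresponding hazard rate. We have $t>0$ exactly between the searcher and the median. Write $t_n$ for $t$ just before move $n$.

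Move $n$ leaves $\pi$ unchanged and reverses the sign of $t$ on $J_n$. Let
\[
r_n=\bE|\theta-X_n|=\tfrac12\,\bE\int_0^1(1+t_n)\,dx .
\]
Then $r_0=1/2$ and
\begin{equation}\label{eq:delta}
\Delta_n:=r_n-r_{n+1}=\bE\int_{J_n}t_n\,dx .
\end{equation}

Next consider a measurement $Y$ taken at $X$ with offset $u$. Primes denote values after the measurement, and expectations of primed quantities are conditional on the past. The sign $\xi=1-2Y$ has probability $(1+\xi su)/2$, and Bayes' rule reads
\begin{equation}\label{eq:bayes}
\pi'(x)=\pi(x)\,\frac{1+\xi s\sgn(X-x)}{1+\xi su}.
\end{equation}

\begin{lem}\label{lem:step}
Let $\delta=G'(X)-u$, and fix $x$.
\begin{enumerate}
\item[(a)] $\rho'(x)=\rho(x)$.
\item[(b)] Both $\delta$ and $t'(x)-t(x)$ have mean zero, and $|t'(x)-t(x)|\le|\delta|\le2s$. The variance $\sigma^2$ of $\delta$ satisfies $s^2(1-u^2)^2\le\sigma^2\le s^2$.
\item[(c)] Let $R=\sqrt{(1-G'(x)^2)/(1-G(x)^2)}$ and $h=1-\bE R$. Then $h\ge\sigma^2/64$. In particular, $h\ge s^2/128$ if $|u|\le1/2$.
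\end{enumerate}
\end{lem}

\begin{proof}
The update multiplies the density at $x$ and at all points beyond $x$ by the same factor, which proves (a). A calculation gives
\begin{equation}\label{eq:jump}
\delta=\frac{\xi s(1-u^2)}{1+\xi su},\qquad \sigma^2=\frac{s^2(1-u^2)^2}{1-s^2u^2}.
\end{equation}
Posterior probabilities are martingales. Also, $G'-G$ vanishes at $0$ and $1$ and is monotone on each side of $X$. This proves (b).

For (c), assume by symmetry that $x<X$. Given $\theta\le x$, the law of $\xi$ is $P(\xi)=(1+\xi s)/2$. Given $\theta>x$, it is $Q(\xi)=(1+\xi sv)/2$ for some $v\le u$. By Bayes' rule $\bE R=\sum_\xi\sqrt{PQ}$, so $h=\frac12\sum_\xi(\sqrt P-\sqrt Q)^2$. Keeping only $\xi=-1$,
\[
h\ge\tfrac14\bigl(\sqrt{1-s|u|}-\sqrt{1-s}\bigr)^2\ge\frac{s^2(1-|u|)^2}{16(1-s|u|)}\ge\frac{\sigma^2}{64}.\qedhere
\]
\end{proof}

\subsection{Convergence of Estimation Error}

We measure the spread of the posterior by
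\[
S_n=\int_0^1\sqrt{1-G_n(x)^2}\,dx\le1 .
\]

\begin{lem}\label{lem:conv}
(a) Every search satisfies
\[
\bE S_N\le e^{-Ns^2/256}+\frac{16W_N}{Ns^2}.
\]
If $|u_n|\le1/2$ for all $n$, then $\bE S_N\le e^{-Ns^2/128}$.

(b) In an inward search, $\rho(x)$ is nondecreasing in time and at least $1/2$. Hence $\pi\ge1/2$ wherever $t\ge0$. If also $\bE S_n\le2e^{-3\nu n}$ for some $\nu>0$ and all $n$, then for all $k$,
\[
r_k\le4e^{-2\nu k},\qquad\sum_{n\ge k}e^{\nu n}\Delta_n\le8e^{-\nu k}.
\]
\end{lem}

\begin{proof}
(a) Let $k_N$ count the $n<N$ with $|u_n|\le1/2$. By Lemma~\ref{lem:step}(c), $S_Ne^{k_Ns^2/128}$ is a supermartingale. This gives the second claim, and it bounds the contribution of $\{k_N\ge N/2\}$ to the first. Each of the remaining samples has $g(su_n)\ge s^2/8$, so Markov's inequality gives $\bP(k_N<N/2)\le16W_N/(Ns^2)$.

(b) Initially $\rho(x)=1/(2-2x)\ge1/2$. It changes only when $x$ is crossed, and it is then multiplied by $(1+t)/(1-t)$. For an inward search, $t\ge0$ at crossed points.

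For $0<a\le1$, the set $\{t_n>1-a\}$ has posterior mass at most $a/2$, and hence length at most $a$. Elsewhere $1+t_n\le\sqrt{2/a}\sqrt{1-G_n^2}$. Thus $\frac12\int(1+t_n)\le a+S_n/\sqrt{2a}$. Taking $a=S_n^{2/3}$ gives $r_n\le2(\bE S_n)^{2/3}\le4e^{-2\nu n}$. Summation by parts turns the series into
\[
e^{\nu k}r_k+(1-e^{-\nu})\sum_{n>k}e^{\nu n}r_n\le8e^{-\nu k}.\qedhere
\]
\end{proof}

\subsection{Distance Traveled}

\subsubsection{A Lower Bound for Every Search}

We construct a potential that must be used up as the posterior concentrates. Moves can reduce it only by paying in distance, and measurements only by paying in waste, apart from a small discretization error.

\begin{thm}\label{thm:lower}
Let $s\le1/4$, $N\ge1$ and $w>0$, and put $\lambda=\frac43w^3$. Every search satisfies
\begin{multline}\label{eq:lower}
\lambda\bigl(\bE D_N+\tfrac32\bigr)+\bigl(\sqrt{W_N}+s^2\sqrt{8N}\bigr)^2\\
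\ge\tfrac9{10}w^2\bigl(1-\tfrac53(\bE S_N)^{2/3}\bigr).
\end{multline}
\end{thm}

\begin{proof}
Write $t_+=\max\{t,0\}$. At each $x$ define $\psi=\max\{V,A\}$, where
\begin{align*}
V&=\tfrac32w^2\pi^{1/3}(1-|t|)^{2/3},\\
A&=\tfrac32w^2\rho^{1/3}(1+t)-\tfrac23\rho\,t_+^3 .
\end{align*}

\textit{Moves.} If $t\le0$, then $A=V$. If $t>0$, then
\[
A-V=\tfrac32w^2\pi^{1/3}\beta(t)-\tfrac23\rho t^3,
\]
where $\beta(t)=(1+t)^{2/3}-(1-t)^{2/3}$. The function $3\beta(t)/(4t)=\frac12\int_{-1}^1(1+tv)^{-1/3}dv$ is even and convex. It equals $1$ at $t=0$ and $\frac34\,2^{2/3}<2^{1/3}$ at $t=1$. Since $(1+t)^{1/3}$ is concave,
\begin{equation}\label{eq:beta}
\tfrac43t\le\beta(t)\le\tfrac43t(1+t)^{1/3},\qquad0\le t\le1 .
\end{equation}
Put $a=w(1+t)^{1/3}$ and $b=\rho^{1/3}t$. By \eqref{eq:beta} and the arithmetic--geometric mean inequality, $A-V\le2a^2b-\frac23b^3\le\frac43a^3$. So for either sign of $t$,
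\begin{equation}\label{eq:sandwich}
V\le\psi\le V+\lambda(1+t).
\end{equation}
A move does not change $V$, and it changes $\psi$ only on $J_n$. By \eqref{eq:delta} and \eqref{eq:sandwich}, the first $N$ moves together reduce $\bE\int\psi\,dx$ by at most $\lambda(\bE D_N+\frac12-r_N)$.

\textit{Measurements.} We claim that
\begin{equation}\label{eq:loss}
\psi-\bE\psi'\le2s^2\pi t_++4s^3\pi\ind{\{t>-2s\}} .
\end{equation}
Suppose first that $\psi=A$, so that it suffices to bound $A-\bE A'$. By Lemma~\ref{lem:step}, $\rho$ is unchanged and the first term of $A$ keeps its mean. Taylor's formula gives
\[
\bE(t')_+^3-t_+^3\le3s^2t_++2s^3\ind{\{t>-2s\}} .
\]
Now \eqref{eq:loss} follows, because $\rho\le\pi$ when $t>0$ and $\rho\le2\pi$ when $t>-2s$.

Otherwise $V>A$, and it suffices to bound $V-\bE V'$. In this case $t>0$, and the lower bound in \eqref{eq:beta} gives
\[
V\le\tfrac32w^2\pi^{1/3}\le\tfrac12\rho t^2\le\tfrac12\pi t^2 .
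\]
The update multiplies every density value and every probability by a factor between $(1-s)/(1+\xi su)$ and $(1+s)/(1+\xi su)$. Hence $V'\ge(1-2s)V$. If $t\le2s$, the loss is therefore at most $4s^3\pi$.

If $t>2s$, then $t'>0$. Now put $a=\pi'/\pi$ and $b=(1-t')/(1-t)$, both of mean one. The geometric--harmonic mean inequality gives
\[
\frac{V'}V=a^{1/3}b^{2/3}\ge\frac{3ab}{2a+b}=\frac{a+2b}3-\frac{2(a-b)^2}{3(2a+b)} .
\]
The subtracted term is at most $8s^2/[9(1-s)(1+\xi su)]$, whose mean is $8s^2/[9(1-s)]\le2s^2$. The loss is thus at most $s^2\pi t^2$. This proves \eqref{eq:loss}.

Since $\pi\,dx=dG/2$, we have $\int\pi t_+\,dx=u^2/4$, and the set $\{t>-2s\}$ has posterior mass at most $|u|/2+2s$. The integral of the right side of \eqref{eq:loss} is therefore at most
\[
s^2u^2/2+2s^3|u|+8s^4 .
\]
Use $\sum_{n<N}\bE\,s^2u_n^2/2\le W_N$ and the Cauchy--Schwarz inequality. The first $N$ measurements together reduce $\bE\int\psi\,dx$ by at most $(\sqrt{W_N}+s^2\sqrt{8N})^2$.

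\textit{Endpoints.} Initially,
\[
\int\psi\,dx\ge\tfrac32w^2\int_0^1(1-|2x-1|)^{2/3}dx=\tfrac9{10}w^2 .
\]
After $N$ measurements, H\"older's inequality gives $\int V\,dx\le\frac32w^2S_N^{2/3}$. By \eqref{eq:sandwich}, the expected potential is then at most $\frac32w^2(\bE S_N)^{2/3}+2\lambda r_N$. Combining these estimates with $r_N\le1$ proves \eqref{eq:lower}.
\end{proof}

Optimizing \eqref{eq:lower} over $w$ gives
\begin{multline}\label{eq:product}
\bigl(\bE D_N+\tfrac32\bigr)^2\bigl(\sqrt{W_N}+s^2\sqrt{8N}\bigr)^2\\
\ge\tfrac{243}{4000}\bigl(1-\tfrac53(\bE S_N)^{2/3}\bigr)_+^3 .
\end{multline}
In particular, for a large absolute constant $L_0$ and $N=\lceil L_0/s^2\rceil$, every search satisfies
\begin{equation}\label{eq:crude}
\bigl(\bE D_N+\tfrac32\bigr)^2(W_N+s^2)\ge c .
\end{equation}
This is trivial if $s>1/4$ or $W_N>1$. Otherwise it follows from \eqref{eq:product} and Lemma~\ref{lem:conv}(a).

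\subsubsection{Choice of Tolerance}\label{sec:upper}

Let $\nu=s^2/384$. The simplest choice is $w_n\equiv we^{-\nu n}$ with $0<w\le1/2$. Suppose LQS uses this tolerance for all $n\ge k$, and tolerances at most $1/2$ before that. Since $t_n>w_n$ on $J_n$, equation \eqref{eq:delta} and Lemma~\ref{lem:conv} bound the remaining distance. A geometric series bounds the remaining waste:
\begin{equation}\label{eq:tail}
\begin{aligned}
\sum_{n\ge k}\bE|J_n|&\le\frac8w\,e^{-\nu k},\\
\sum_{n\ge k}\bE\,g(su_n)&\le193\,w^2e^{-2\nu k}.
\end{aligned}
\end{equation}
With $k=0$, this already has the right order.

To reach the constant in \eqref{eq:product}, the upper bound in \eqref{eq:sandwich} must be nearly tight at each crossing. This requires $t\approx w\pi^{-1/3}$. Because $\pi_n$ is rough, we use a local average. Fix $L\ge1$, and let
\[
N=\lceil L/s^2\rceil,\qquad[v]_L=\min\{L,\max\{1/L,v\}\}.
\]
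Divide $[0,1]$ into $M=\lceil w^{-1/2}\rceil$ equal cells, and let $\bar\pi_n(x)$ be the mean of $\pi_n$ over the cell containing $x$. Set
\begin{equation}\label{eq:tol}
w_n(x)=\begin{cases}w\,[\bar\pi_n(x)^{-1/3}]_L,&n\le N,\\ we^{-\nu n},&n>N.\end{cases}
\end{equation}
At an endpoint shared by two cells we use the larger tolerance, so that the first point in Algorithm~\ref{alg:lqs} exists.

\begin{thm}\label{thm:upper}
Fix $L\ge1$, and let $w\to0$ and $s/w\to0$. Then LQS with the tolerances \eqref{eq:tol} satisfies
\begin{align*}
\limsup\,w\,\bE D&\le\tfrac9{20}+K/L,\\
\limsup\,W_\infty/w^2&\le\tfrac3{10}+K/L .
\end{align*}
\end{thm}

\begin{proof}
We may assume $2s\le w$ and $Lw\le1/4$. Then $|u_n|\le Lw$ for all $n$. For $1\le n\le N$ and $x\in J_n$,
\begin{equation}\label{eq:range}
w/L\le w_n(x)<t_n(x)\le|z_n|\le2Lw .
\end{equation}
By \eqref{eq:tail}, the indices $n>N$ contribute at most $K/L$ to each limit. Move $0$ has length at most $1$, and $g(su_N)=o(w^2)$. It remains to bound $W_N$ and the length of moves $1,\dots,N$. For a random function $f_n(x)$, write
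\[
\av f=\bE\sum_{n=1}^N\int_{J_n}f_n\,t_n\,dx .
\]
The expected length in question is $\av{1/t}$.

\textit{Step 1: Conserved quantities.} By \eqref{eq:delta}, $\av1\le1/2$. Consider the nonnegative functional
\[
\int\rho^{1/3}(1+t)\,dx=\int\pi^{1/3}(1+t)^{2/3}dx .
\]
Measurements preserve its mean, by Lemma~\ref{lem:step}. Move $n$ reduces it by $\int_{J_n}\pi_n^{1/3}\beta(t_n)\,dx$. After move $0$ it equals $\frac35+o(1)$, because $|X_1-\frac12|\le Lw$. So \eqref{eq:beta} gives
\begin{equation}\label{eq:budget}
\av{\pi^{1/3}}\le\tfrac9{20}+o(1).
\end{equation}

\textit{Step 2: Waste in terms of crossings.} For $j\in\{2,4\}$ we have $z_n^j-u_n^j=2j\int_{J_n}\pi_nt_n^{j-1}dx$. Telescoping,
\[
2j\av{\pi t^{j-2}}=u_0^j-\bE u_N^j+\sum_{n<N}\bE(z_{n+1}^j-u_n^j).
\]
For $j=2$ each summand is at most $s^2$, so $\av\pi\le L$. For $j=4$, Lemma~\ref{lem:step}(b) shows that each summand is at least
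\[
6s^2(1-L^2w^2)^2\,\bE u_n^2-8Lws^3 .
\]
Both $Nws^3$ and $\bE u_N^4$ are $o(w^2)$. Also $W_N=\frac12s^2\sum_{n<N}\bE u_n^2+o(w^2)$. Hence
\begin{equation}\label{eq:waste}
W_N\le\tfrac23\av{\pi t^2}+o(w^2).
\end{equation}

\textit{Step 3: Moments.} Let $q_n$ be the value of $\pi_n$ at a fixed point, or its mean over a fixed interval. Then $q_n$ is a martingale, and $q_{n+1}/q_n=(1+\xi sv)/(1+\xi su_n)$ for some $v\in[-1,1]$ determined by the past. The square and the reciprocal of this ratio have conditional means
\[
1+\frac{s^2(v-u_n)^2}{1-s^2u_n^2}\quad\text{and}\quad1+\frac{s^2(v-u_n)^2}{1-s^2v^2}.
\]
Both are at most $1+5s^2$, so
\begin{equation}\label{eq:mom}
\bE q_N^2\le e^{5(L+1)},\qquad\bE q_N^{-1}\le e^{5(L+1)} .
\end{equation}

\textit{Step 4: The posterior is nearly flat on cells.} Let $B$ be the cell containing $\theta$. Given $B$ and the past, a sample outside the interior of $B$ carries no information about $\theta$, and any other sample carries at most $C$. Since $NC\le L+1$, Fano's inequality gives $\bP(X_{n+1}\in\operatorname{int}B)\le(L+2)/\ln M$ for $n<N$. By the chain rule,
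\[
I(\theta;Y^N\mid B)\le\frac{(L+1)(L+2)}{\ln M}\to0 .
\]
The likelihood ratio
\[
\Lambda_n=\frac{\bar\pi_n(\theta)}{\pi_n(\theta)}=\frac{\bP(Y^n\mid B)}{\bP(Y^n\mid\theta)}
\]
is a martingale with respect to $(\theta,Y^n)$, and $\bE[-\ln\Lambda_N]=I(\theta;Y^N\mid B)$. Pinsker's inequality gives $\bE|\Lambda_N-1|\to0$. By Doob's inequality, $\max_{n\le N}|\Lambda_n-1|\to0$ in probability.

Let $\mu$ be the product of Lebesgue measure in $x$ and the law of $Y^N$. The law of $(\theta,Y^N)$ has density $\pi_N(x)$ with respect to $\mu$. By the Cauchy--Schwarz inequality and \eqref{eq:mom}, every set $E$ satisfies
\[
\mu(E)^2\le e^{5(L+1)}\,\bP\bigl((\theta,Y^N)\in E\bigr).
\]
Therefore $\max_{n\le N}|\bar\pi_n(x)/\pi_n(x)-1|\to0$ in $\mu$-measure.

\textit{Step 5: Crossings occur at the intended offset.} Discard those $x$ within $w^{3/4}$ of a cell endpoint. They have total length $O(w^{1/4})$. For any other $x$, consider the two intervals of length $w^{3/4}$ adjacent to $x$. Apply Doob's inequality to the submartingale $1/q_n$ and use \eqref{eq:mom}. With probability $1-o(1)$, uniformly in $x$, both intervals have posterior mass greater than $Lw$ at all times $n\le N$.

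By \eqref{eq:range}, $J_n$ has mass at most $Lw$ for $1\le n\le N$. So on this event, $x\in J_n$ forces $X_n$ to lie in the interior of the cell of $x$. Then
\[
w_n(x)<t_n(x)\le|u_{n-1}|+2s\le w_{n-1}(x)+2s .
\]
The right side is $(1+o(1))w_n(x)$, because one measurement changes $\bar\pi$ by a factor $1+O(s)$ and $s=o(w)$. Combining this with Step 4, there is a set $E$ with $\mu(E)\to0$ outside which
\begin{equation}\label{eq:tight}
t_n(x)=(1+o(1))\,w\,[\pi_n(x)^{-1/3}]_L,
\end{equation}
uniformly over $1\le n\le N$ and $x\in J_n$.

\textit{Step 6: The exceptional set.} Let $\pi^*(x)=\max_{0\le n\le N}\pi_n(x)$. By Doob's inequality and \eqref{eq:mom}, $\pi^*$ is bounded in $L^2(\mu)$. Each crossing of $x$ multiplies $\rho(x)$ by $(1+t)/(1-t)\ge e^{2t}$. Moreover, $\rho(x)\ge1/2$ always, and $\rho(x)\le2\pi^*(x)$ just after a crossing with $1\le n\le N$. The values of $t$ at these crossings therefore sum to at most $\frac12\ln(4\pi^*(x))$. It follows that
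\[
\av{(1+\pi)\ind E}\le\int_E(1+\pi^*)\ln(4\pi^*)\,d\mu\to0,
\]
since the integrand is bounded in $L^{3/2}(\mu)$.

Now use \eqref{eq:range} on $E$ and \eqref{eq:tight} off $E$ to obtain
\begin{align*}
w\av{1/t}&\le\av{\pi^{1/3}}+\av1/L+o(1),\\
w^{-2}\av{\pi t^2}&\le\av{\pi^{1/3}}+\av\pi/L^2+o(1).
\end{align*}
The theorem follows from \eqref{eq:budget}, \eqref{eq:waste}, $\av1\le1/2$ and $\av\pi\le L$.
\end{proof}

\subsubsection{The Optimal Tradeoff}

Since $(\frac9{20})^2\cdot\frac3{10}=\frac{243}{4000}$, the upper and lower bounds meet.

\begin{thm}\label{thm:trade}
(a) For all $p\in(0,1/2)$ and $0\le W<\infty$,
\[
c\le\frac{D^*(W)}{1+(W+s^2)^{-1/2}}\le K .
\]
(b) If $W\to0$ and $W/s^2\to\infty$, then
\[
W\,D^*(W)^2\to\frac{243}{4000}.
\]
\end{thm}

\begin{proof}
(a) Suppose $W_\infty\le W$. Then $\bP(|u_n|>1/2)\to0$, and $\bE S_n\to0$ by Lemma~\ref{lem:conv}(a). When $|u_n|\le1/2$, we have $t\le1/2$ everywhere after move $n$, and so $1+t\le\sqrt3\sqrt{1-t^2}$. Hence
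\[
r_{n+1}\le\bP(|u_n|>1/2)+\bE S_n\to0 .
\]
Because $\bE D\ge\bE X_n\ge\frac12-r_n$, this gives $\bE D\ge\frac12$. Together with \eqref{eq:crude}, it proves the lower bound.

For the upper bound with $W\ge s^2$, use \eqref{eq:tail} with $k=0$ and $w=\min\{1/2,\sqrt{W/193}\}$. For $W<s^2$, use bisection. It travels at most $K/s$ by the case $m=2$ of Theorem~\ref{thm:tpqs}, whose proof does not use the present theorem.

(b) Fix $L$ and take $N=\lceil L/s^2\rceil$ in \eqref{eq:product}. Then $s^2\sqrt{8N}=o(\sqrt W)$, and $\bE S_N\le e^{-L/256}+o(1)$ uniformly over the admissible searches. Letting $L\to\infty$ gives the lower bound. For the upper bound, apply Theorem~\ref{thm:upper} with $w^2=W/(\frac3{10}+2K/L)$, and again let $L\to\infty$.
\end{proof}

Consider the two ends of the tradeoff. A search that wastes nothing travels a distance of order $1/s$. A search that may waste a single nat over its infinite run travels a bounded distance, however noisy the sensor is.

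\subsection{Sampling Time}

As in \cite{lipor}, let a sample take time $\gamma$ and a unit of travel take time $\eta$. We fix the number of samples $N$ in advance. We require the expected posterior entropy to be at most that of a uniform distribution on an interval of length $2\varepsilon$. Equivalently, $I(\theta;Y^N)\ge I_\varepsilon:=\ln\frac1{2\varepsilon}$. Let $T^*$ be the infimum of $\gamma N+\eta\,\bE D_N$ over all $N$ and all searches meeting this requirement.

\begin{thm}\label{thm:time}
Fix $\gamma,\eta>0$. As $p\to1/2$ and $\varepsilon\to0$, at any relative rates,
\[
T^*=\frac\gamma C\ln\frac1{2\varepsilon}+\Bigl(\frac9{20}+o(1)\Bigr)\Bigl(\frac{9\gamma\eta^2}{(1-2p)^2}\Bigr)^{1/3}.
\]
\end{thm}

\begin{proof}
Define $w$ by $\frac43w^3=\lambda=\eta C/\gamma$. Since $C\sim s^2/2$, we have $w\to0$ and $s/w\to0$. The claimed second term is $(\frac9{10}+o(1))\gamma w^2/C$.

An admissible search has $NC\ge I_\varepsilon+W_N$, so its expected time is at least
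\[
\frac\gamma C\bigl(I_\varepsilon+W_N+\lambda\,\bE D_N\bigr).
\]
Fix $L$ and let $N_0=\lceil L/s^2\rceil$. Eventually $N\ge I_\varepsilon/s^2\ge N_0$. Either $W_{N_0}\ge w^2$, or Theorem~\ref{thm:lower} and Lemma~\ref{lem:conv}(a) give
\[
W_{N_0}+\lambda\,\bE D_{N_0}\ge\tfrac9{10}w^2\bigl(1-\tfrac53e^{-L/384}-o(1)\bigr).
\]
Waste and distance are nondecreasing in $N$, so letting $L\to\infty$ proves the lower bound.

For the upper bound, stop the search of Theorem~\ref{thm:upper} after $\lceil(I_\varepsilon+W_\infty)/C\rceil$ samples. It is admissible, and its expected time is at most $\gamma+\frac\gamma C(I_\varepsilon+W_\infty+\lambda\,\bE D)$. Now use $\frac3{10}+\frac43\cdot\frac9{20}=\frac9{10}$ and let $L\to\infty$.
\end{proof}

The first term is the time needed when travel is free, so the second is the price of travel. LQS spends two thirds of this price on moving and one third on extra samples. For bisection, the corresponding price is of order $\eta/(1-2p)$.

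\section{Comparison with Quantile Search}

We now turn to the two noisy algorithms of \cite{lipor}, run with the exact update \eqref{eq:bayes}. Fix a real number $m\ge2$ and let $\alpha=1-2/m$.

\subsection{Truncated PQS}

TPQS removes from each tail of the posterior the mass $\min\{F_n(X_n),1-F_n(X_n)\}$. It then moves to the nearer of the $1/m$ and $1-1/m$ quantiles of what remains.\footnote{As printed in \cite{lipor}, the formulas for the two candidate locations coincide. We read the second as the mirror image of the first, as the accompanying description requires.} In our notation, this rule is simply
\[
u_n=\alpha z_n .
\]
The case $m=2$ is bisection. Bounding the expected distance of TPQS is the first open problem listed in \cite{lipor}.

\begin{thm}\label{thm:tpqs}
For all $m\ge2$ and $p\in(0,1/2)$, TPQS satisfies
\[
c\Bigl(1+\frac1{s\sqrt m}\Bigr)\le\bE D\le K\Bigl(1+\frac1{s\sqrt m}\Bigr).
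\]
\end{thm}

\begin{proof}
We first show that the posterior contracts on the time scale $\tau=\max\{m,s^{-2}\}$. Use the notation of Lemma~\ref{lem:step} and let $z=u+\delta$. Since $\bE R^2\le1$, we have $\bE(R-1)^2\le2h$. Also $|z^2-u^2|\le2|\delta|$ and $\sigma^2\le64h$. Therefore
\begin{align*}
\bE[Rz^2]&=u^2\,\bE R+\sigma^2+\bE[(R-1)(z^2-u^2)]\\
&\le u^2+\sigma^2+2\sigma\sqrt{2h}\le u^2+87h .
\end{align*}
Using $1-\alpha^2\ge2/m$, we obtain
\[
\bE\Bigl[R\Bigl(1+\frac{\alpha^2z^2}{200}\Bigr)\Bigr]\le1+\frac{u^2}{200}-\frac h2-\frac{u^2}{100m}.
\]
Considering $|u|\le1/2$ and $|u|>1/2$ separately, the two subtracted terms total at least $1/(400\tau)$. Thus $\bE[(1+u_n^2/200)S_n]$ contracts by a factor $1-1/(800\tau)$ at each step. Lemma~\ref{lem:conv}(b) therefore applies with $\nu=1/(2400\tau)$.

Next, $\pi_n\ge1/2$ on $J_n$, so $G_n$ has slope at least $1$ there. Hence $|J_n|\le|z_n|-|u_n|=2|z_n|/m$, which gives $|u_n|\ge(m-2)|J_n|/2$. The same slope bound yields
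\[
\int_{J_n}t_n\,dx\ge|u_n||J_n|+\tfrac12|J_n|^2\ge\frac m4|J_n|^2 .
\]
So $\bE|J_n|\le2\sqrt{\Delta_n/m}$. By the Cauchy--Schwarz inequality,
\[
\bE D\le\frac2{\sqrt m}\Bigl(\sum_ne^{\nu n}\Delta_n\Bigr)^{1/2}\Bigl(\sum_ne^{-\nu n}\Bigr)^{1/2}\le K\sqrt{\frac\tau m}.
\]
This is the upper bound.

For the lower bound, $\bE u_{n+1}^2\le\alpha^2\bE u_n^2+s^2$, so $\sum_{n<N}\bE u_n^2\le\frac m2(1+Ns^2)$. With $N=\lceil L_0/s^2\rceil$, this gives $W_N+s^2\le Kms^2$. Now apply \eqref{eq:crude}, and note that $\bE D\ge1/2$ because $r_n\to0$.
\end{proof}

\subsection{Probabilistic Quantile Search}

PQS always samples at the $1/m$ quantile of the posterior, so that $u_n\equiv-\alpha$.

\begin{thm}\label{thm:pqs}
For all $m\ge2$ and $p\in(0,1/2)$, PQS satisfies
\[
\bE D\ge\frac1m+\frac p{2(1-2p)} .
\]
\end{thm}

\begin{proof}
Let $\phi=1/m$ and
\[
\Phi_n=\bE\int_0^1\min\{(1-\phi)F_n,\ \phi(1-F_n)\}\,dx .
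\]
The first expression attains the minimum to the left of $X_{n+1}$, the second to its right, and their difference is $F_n-\phi$. Since $F_n(x)$ is a martingale, for $n\ge1$ we have
\[
\Phi_{n-1}-\Phi_n=\bE\int_{J_n}|F_n-\phi|\,dx\le\frac{2s\phi(1-\phi)}{1-s}\,\bE|J_n|,
\]
where the inequality uses \eqref{eq:jump}. Now $\Phi_0=\phi(1-\phi)/2$. Also $\Phi_n\le\bE S_n\to0$ by Lemma~\ref{lem:step}(c), because $\sigma$ is positive and does not depend on $n$. Summing gives $\sum_{n\ge1}\bE|J_n|\ge(1-s)/(4s)=p/(2s)$. Finally, $|J_0|=1/m$.
\end{proof}

The simulations in \cite{lipor} found that truncation shortens the path at $p=0.1$. Theorems~\ref{thm:tpqs} and~\ref{thm:pqs} show that the gain can be arbitrarily large. As $p\to1/2$, no choice of $m$ keeps the distance of PQS bounded, while TPQS has bounded distance exactly when $m$ is at least of order $(1-2p)^{-2}$.

\section{Conclusions \& Future Work}

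We have determined how far a noisy search must travel for a given loss of information, up to absolute constants for all parameters and with the exact constant when $(1-2p)^2\ll W\ll1$. In that range it is asymptotically optimal to let the median drift within a band whose posterior mass is proportional to the inverse cube root of the local density. The argument rests on the fact that the hazard rate at a point changes only when the searcher crosses it.

Some questions remain. We have not found the exact value of $D^*(W)$ when $W$ is of order $1$ or of order $(1-2p)^2$, or the leading constant for TPQS. Theorem~\ref{thm:time} measures accuracy by expected entropy, and a version with an error probability and an adaptive stopping rule would require further work. It would also be useful to treat noise that grows near the boundary, and to allow the searcher to move freely between the strips of a two-dimensional survey.

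\end{document}
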